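# Shape Dimension from Samples in Any Codimension, with a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey, Giesen, Goswami and Zhao showed that the Voronoi cells of a good sample of a $k$-manifold in $\mathbb R^d$ have $k$ small heights and $d-k$ large ones, provided the sampling parameter $\varepsilon$ is $O(1/\sqrt{d-k})$. We show that their heights need this restriction, and we remove it by passing to min-max heights. We then prove a converse: a point set with such heights is an $O(k^2\varepsilon)$-sample of a smooth closed $k$-manifold through all its points. With one further condition, this characterizes all $\varepsilon$-samples, however uneven, up to a factor $O(k^2)$, and convex programming can certify the sampling hypothesis from the data. A factor polynomial in $k$ is unavoidable. Finally, the sparsity $\delta$ at which an $(\varepsilon,\delta)$-sample determines the dimension is $(2+O(\varepsilon))\varepsilon^2$.

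## 1 Introduction.

Data in learning, simulation and shape modeling are often believed to lie on a manifold whose dimension $k$ is much smaller than the dimension $d$ of the surrounding space. Reconstruction methods need to know $k$, and their guarantees usually require an $\varepsilon$-sample in the sense of Amenta and Bern [1]. Someone who holds only the points thus has two questions. What is the dimension, and are the points a good sample of any manifold at all?

Dey, Giesen, Goswami and Zhao [6] answered the first question for $(\varepsilon,\delta)$-samples with $\delta\ge\varepsilon/2$. They cut the Voronoi cell of a sample point $p$ repeatedly, each time orthogonally to the direction of its farthest point, called the pole. The radii of the sections are the *pole heights* $H_p^d\ge\dots\ge H_p^1$. With $f$ the local feature size, their Theorem 3.1 gives $H_p^i\ge f(p)$ for $i>k$, and for $i\le k$ it gives
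$$\frac\delta2f(p)\le H_p^i\le\frac{\varepsilon}{1-\varepsilon}\sec\Big(\frac\alpha2\big(1+4\sqrt{d-k}\big)\Big)f(p),\qquad \alpha=2\sin^{-1}\frac\varepsilon{1-\varepsilon}.\tag{1.1}$$
The upper bound has content only for $\varepsilon=O(1/\sqrt{d-k})$.

Later methods avoid the Voronoi diagram. Giesen and Wagner [10] fit flats to neighborhoods, and Cheng, Wang and Wu [4] use principal components. Both handle high codimension, and both keep the $(\varepsilon,\delta)$-condition. Dey, Fan and Wang [5] drop sparsity and allow noise, but they measure density against the global reach and need suitable scale parameters. All these results assume that the manifold exists.

The closest work on the second question is by Fefferman, Ivanov, Kurylev, Lassas and Narayanan [8, Theorem 2]. They prove that a set which is close to $k$-flats at one fixed scale is close to a smooth manifold, with constants depending on $k$. That manifold need not contain the points, and the scale does not adapt to the features.

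In this paper we replace the greedy sections of [6] by optimal ones. Then (1.1) holds with the term $4\sqrt{d-k}$ deleted, for all $\varepsilon\le1/3$ and all $k$ and $d$ (Theorem 3.1). Our main result is that this implication can be reversed (Theorem 3.2). Up to a factor $O(k^2)$, the $\varepsilon$-samples of closed manifolds are exactly the sets whose Voronoi cells are thin along $k$ directions and contain large, slowly turning discs in the others. For sparse sets the heights alone suffice. This leads to an algorithm CERTIFY, which tests which dimensions fit an arbitrary point set (Theorem 4.2).

Three examples show the limits of these results. Pole heights can fail once $d>1+4/\varepsilon^2$. The sparsity threshold $\delta\approx2\varepsilon^2$ of Theorem 4.1 is sharp, including the constant. The factor in the converse must be $\Omega(k^{1/4})$, and we leave the best exponent open.

## 2 Samples and Voronoi sections.

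A *shape* $M\subset\mathbb R^d$ is a finite disjoint union of compact $C^\infty$ submanifolds of positive, possibly different, dimensions. It is *closed* if it has no boundary. We use the same letter for a linear subspace and the orthogonal projection onto it. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a linear or multilinear map. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Sampling conditions.

The medial axis of $M$ is the closure of the set of points with more than one nearest point in $M$. The distance $f(x)$ from $x\in M$ to it is 1-Lipschitz. We assume $0<f<\infty$, which is automatic for closed shapes.

DEFINITION 2.1. *A finite set $P\subset M$ is an $\varepsilon$-sample if $\operatorname{dist}(x,P)\le\varepsilon f(x)$ for all $x\in M$. It is an $(\varepsilon,\delta)$-sample if also $|p-q|\ge\delta f(p)$ for all distinct $p,q\in P$.*

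Any $\delta\ge0$ is allowed. We always take $\varepsilon\le1/3$ and put
$$\mu=\frac\varepsilon{1-\varepsilon}\le\frac12,\qquad \tau=\frac\mu{\sqrt{1-\mu^2}}=\frac\varepsilon{\sqrt{1-2\varepsilon}}\le2\varepsilon .$$
Let $V_p$ be the Voronoi cell of $p$. A point $x\in M\cap V_p$ has $|x-p|\le\varepsilon f(x)$, and therefore
$$|x-p|\le\mu f(p),\qquad f(p)\le(1+\varepsilon)f(x).\tag{2.1}$$

### 2.2 Variation of normal spaces.

Let $T_x$ and $N_x$ be the linear tangent and normal spaces at a non-boundary point $x$. Open balls of radius $f(x)$ tangent to $M$ at $x$ miss $M$ [7, Theorem 4.8]. Equivalently,
$$|N_x(z-x)|\le\frac{|z-x|^2}{2f(x)}\qquad(z\in M).\tag{2.2}$$
So the second fundamental form at $x$ has norm at most $1/f(x)$. The same bound holds for the derivative of $N_x$ along a unit speed curve in $M$. We need the following standard consequence.

LEMMA 2.1. *If $M$ is closed, then $\|N_p-N_q\|\le3|p-q|/f(p)$ for all $p,q\in M$.*

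*Proof.* Scale so that $f(p)=1$. We may assume $\ell=|p-q|\le1/3$, so the nearest point map $\pi$ is continuous near the segment $pq$. For $z$ on the segment and $x=\pi(z)$, we have $|z-x|\le\min(|z-p|,|z-q|)$. Hence $|z-x|\le\ell/2$, $|x-p|\le\ell$ and $f(x)\ge1-\ell$. Inverting the normal exponential map shows that $\pi$ is smooth at $z$, with $\|d\pi\|\le(1-|z-x|/f(x))^{-1}$. So $N_{\pi(z)}$ changes at rate at most $1/(f(x)-|z-x|)\le2$ along the segment. ∎

We will also round matrices to projections. Let $A$ be symmetric and within $1/4$ of an orthogonal projection $N$. Put
$$[A]=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta-A)^{-1}d\zeta .$$
This is the projection onto the eigenspaces of $A$ with eigenvalues in $[3/4,5/4]$, and it has the rank of $N$. The resolvent has norm at most 4 on the contour. Thus the first two derivatives of $A\mapsto[A]$ are bounded by $C$, and for two such matrices
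$$\|[A]-[B]\|\le8\|A-B\|,\qquad |[A]v|\le\tfrac43|Av|.\tag{2.3}$$

### 2.3 Inner and outer heights.

The next definitions apply to any finite set $P$ with at least two points. Invert $P$ about $p$, and put
$$Y_p=\Big\{\frac{2(q-p)}{|q-p|^2}:q\in P\setminus\{p\}\Big\},\qquad \varphi_p(v)=\max\Big(0,\max_{y\in Y_p}y\cdot v\Big).$$
The function $\varphi_p$ is sublinear, and $V_p=p+\{\varphi_p\le1\}$. For a subspace $L$, let $r_p(L)$ and $R_p(L)$ be the inradius and circumradius of the section $V_p\cap(p+L)$, both measured from $p$. They may be infinite. We have
$$\begin{aligned}R_p(L)\le R&\iff\varphi_p(v)\ge|v|/R\text{ on }L,\\ r_p(L)\ge\rho&\iff\varphi_p(v)\le|v|/\rho\text{ on }L\iff|Ly|\le1/\rho\text{ for all }y\in Y_p.\end{aligned}\tag{2.4}$$

DEFINITION 2.2. *For $1\le i\le d$, the outer and inner heights of $V_p$ are*
$$\overline H_p^i=\min_{\dim L=i}R_p(L),\qquad \underline H_p^i=\max_{\dim L=d-i+1}r_p(L).$$

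These are the Gelfand and Bernstein widths [13] of the cell about $p$. Both are nondecreasing in $i$. Subspaces of dimensions $i$ and $d-i+1$ share a line, and the subpolytopes of [6] are particular sections. Hence $\underline H_p^i\le\overline H_p^i\le H_p^i$. Also, $\underline H_p^1$ is half the distance from $p$ to its nearest neighbor.

LEMMA 2.2. *Let $T$ and $L$ be subspaces of equal dimension with $R_p(T)\le R<\infty$.*

*(a) If $r_p(T^\perp)\ge\rho$, then $|Tv|\le R\,(\varphi_p(v)+|T^\perp v|/\rho)$ for all $v$.*

*(b) If $r_p(T^\perp)\ge\rho$ and $r_p(L^\perp)\ge\rho$, then $\|T-L\|\le2R/\rho$.*

*(c) If $r_p(L^\perp)\ge2R$, then $R_p(L)\le2R$.*

*Proof.* Part (a) follows from $|Tv|/R\le\varphi_p(Tv)\le\varphi_p(v)+\varphi_p(-T^\perp v)$. Applied to unit vectors in $L^\perp$, it gives $\|TL^\perp\|\le2R/\rho$. For subspaces of equal dimension this norm equals $\|T-L\|$, which proves (b).

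In (c), the two radius bounds force $T\cap L^\perp=0$. So for $v\in L$ with $\varphi_p(v)\le1$ there is $n\in L^\perp$ such that $t=v+n\in T$. Then $|t|/R\le1+|n|/(2R)\le1+|t|/(2R)$, and $|v|\le|t|\le2R$. ∎

## 3 Geometric guarantees.

### 3.1 From shapes to heights.

Let $P$ be an $\varepsilon$-sample of $M$, and let $p\in P$ lie on a component of dimension $k$. As in [6], we assume that $V_p$ contains no boundary point of $M$.

LEMMA 3.1. $r_p(N_p)\ge f(p)$.

*Proof.* By (2.2), $|N_py|\le1/f(p)$ for all $y\in Y_p$. Apply (2.4). ∎

For the tangent section we follow a curve of $M$ that projects onto a ray. Such curves also appear in [6, Lemma 3.1] and in Shewchuk's study of restricted Voronoi cells [15].

LEMMA 3.2. $R_p(T_p)\le\tau f(p)$ *and* $\underline H_p^1\le\mu f(p)$.

*Proof.* Scale so that $f(p)=1$, and fix a unit vector $u\in T_p$. At a non-boundary point $x$ with $\theta=\|N_x-N_p\|<1$, the projection $T_x\to T_p$ is an isomorphism. So there is a unique unit vector $\xi(x)\in T_x$ that projects to a positive multiple of $u$. This multiple is at least $\sqrt{1-\theta^2}$.

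Follow the smooth field $\xi$ from $p$. While the curve stays in $V_p$, (2.1) and the curvature bound give $\theta\le(1+\varepsilon)t$ at time $t$. The set $M\cap V_p$ is compact and has no boundary point of $M$. Hence the curve either reaches $\partial V_p$ or stays in $V_p$ for all $t<1/(1+\varepsilon)$. In the second case its projection advances by at least
$$\int_0^{1/(1+\varepsilon)}\sqrt{1-(1+\varepsilon)^2t^2}\,dt=\frac\pi{4(1+\varepsilon)}>\frac12\ge\mu,$$
contrary to (2.1).

So $\partial V_p$ contains a point $p+\lambda u+n$ with $\lambda>0$, $n\in N_p$ and $\lambda^2+|n|^2\le\mu^2$. In particular $\underline H_p^1\le\mu$. Some $y\in Y_p$ has $y\cdot(\lambda u+n)=1$, and Lemma 3.1 gives $\lambda\,y\cdot u\ge1-|n|$. By Cauchy–Schwarz, $\lambda+\tau|n|\le\mu\sqrt{1+\tau^2}=\tau$. Therefore $\varphi_p(u)\ge y\cdot u\ge1/\tau$. ∎

Using $N_p$ and $T_p$ in Definition 2.2, we arrive at the first theorem.

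THEOREM 3.1. *Let $P$ be an $(\varepsilon,\delta)$-sample of a shape in $\mathbb R^d$, with $\varepsilon\le1/3$ and $\delta\ge0$. Let $p\in P$ lie on a component of dimension $k$, and let $V_p$ contain no boundary point of the shape. Then:*

1. $f(p)\le\underline H_p^i\le\overline H_p^i$ *for $k<i\le d$;*
2. $\dfrac\delta2f(p)\le\underline H_p^i\le\overline H_p^i\le\dfrac\varepsilon{\sqrt{1-2\varepsilon}}f(p)$ *for $1\le i\le k$.*

*Remark.* The last coefficient equals $\frac\varepsilon{1-\varepsilon}\sec\frac\alpha2$. A regular $m$-gon on the unit circle has $f=1$, $\varepsilon=2\sin(\pi/2m)$, $\underline H_p^1=\sin(\pi/m)$ and $\underline H_p^2=1$ for $m\ge4$. So part 1 is sharp, and the upper bound in part 2 is sharp up to a factor $1+O(\varepsilon)$.

### 3.2 From heights to shapes.

Now let $P$ be any finite set with at least two points. Give each point a proposed dimension $k(p)\in\{1,\dots,d-1\}$, and put $k=\max_pk(p)$. The conclusions of Theorem 3.1 can be stated without a manifold. They say that some positive 1-Lipschitz function $F$ on $P$ satisfies
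$$\underline H_p^{k(p)+1}\ge F(p),\qquad \overline H_p^{k(p)}\le\varepsilon F(p),\qquad \underline H_p^1\ge\varepsilon F(p)/8\qquad(p\in P).\tag{3.1}$$
Indeed, every $(\varepsilon/2,\varepsilon/4)$-sample of a closed shape satisfies (3.1) with $F=f$. To treat sets with tight clusters as well, we use a more general notion.

DEFINITION 3.1. *A $\gamma$-frame on $P$ consists of a positive 1-Lipschitz function $F$ on $P$ and subspaces $T_p$ of dimension $k(p)$, with $N_p=T_p^\perp$, such that for all $p,q\in P$:*

*(F1) $r_p(N_p)\ge F(p)$, that is, $|N_p(q-p)|\le|q-p|^2/(2F(p))$;*

*(F2) $R_p(T_p)\le\gamma F(p)$;*

*(F3) $\|N_p-N_q\|\le|p-q|/F(p)$.*

LEMMA 3.3. *If (3.1) holds with $\varepsilon\le c$, then $P$ has a $C\varepsilon$-frame.*

*Proof.* Let $N_p$ attain $\underline H_p^{k(p)+1}$. Then (F1) holds, and Lemma 2.2(c) gives $R_p(T_p)\le2\varepsilon F(p)$. It suffices to prove $\|N_p-N_q\|\le C|p-q|/F(p)$, since we may then divide $F$ by $C$.

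For a unit vector $u\in T_p$, (2.4) provides $z\in P\setminus\{p\}$ with $u\cdot(z-p)\ge|z-p|^2/(4\varepsilon F(p))$. Since $|z-p|\ge\varepsilon F(p)/4$, we get
$$|z-p|\le4\varepsilon F(p),\qquad u\cdot(z-p)\ge\varepsilon F(p)/64 .$$
Call $z$ a *step* from $p$ in direction $u$.

Say that $p$ *spreads to scale $t$* if for each unit $u\in T_p$ some $z\in P$ has $|z-p|\le t$ and $u\cdot(z-p)\ge t/2000$. Suppose this holds, and let $|p-q|\le t\le F(p)/2$. For a unit vector $n\in N_q$, take $u$ along $T_pn$. By (F1) at $p$ and $q$,
$$|T_pn|\,\frac t{2000}\le n\cdot(z-q)-n\cdot(p-q)-n\cdot N_p(z-p)\le\frac{6t^2}{F(p)}.$$
Thus
$$\|T_pN_q\|\le Ct/F(p).\tag{3.2}$$
Single steps show that each $p$ spreads to scale $5\varepsilon F(p)$. If $q$ is a step from $p$, then (3.2) applies in both orders. Since $N_p-N_q=N_pT_q-T_pN_q$, a step changes $N_p$ by at most $C\varepsilon$.

Now let $0<|p-q|\le c'F(p)$ for a small constant $c'$. Put $J=\lceil|p-q|/(\varepsilon F(p))\rceil$, so that $J\varepsilon\le c'+\varepsilon$. Given a unit vector $u\in T_p$, start at $z_0=p$, and let $z_{j+1}$ be a step from $z_j$ in the direction of $T_{z_j}u$. By induction, for $j\le J$,
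$$|z_j-p|\le8j\varepsilon F(p),\qquad \tfrac12F(p)\le F(z_j)\le2F(p),\qquad\|T_{z_j}-T_p\|\le Cj\varepsilon .$$
Each step therefore advances along $u$ by at least $(1/128-CJ\varepsilon)\varepsilon F(p)\ge\varepsilon F(p)/250$. So $p$ spreads to scale $t=8J\varepsilon F(p)$. Sparsity gives $t\le40|p-q|$, and (3.2) yields $\|T_pN_q\|\le C|p-q|/F(p)$.

Exchanging $p$ and $q$ proves the required bound for $|p-q|\le c'F(p)/2$. For other pairs it follows from $\|N_p-N_q\|\le1$. ∎

THEOREM 3.2. *There are absolute constants $c,C$ such that the following hold for every $d$, every finite $P\subset\mathbb R^d$ and all proposed dimensions $k(p)\le k$.*

1. *If $P$ is an $\varepsilon$-sample of a closed shape with these dimensions and $\varepsilon\le1/3$, then $P$ has a $6\varepsilon$-frame.*
2. *If $P$ has a $\gamma$-frame with $\gamma\le c/k^2$, then $P$ is a $Ck^2\gamma$-sample of a closed shape. At each $p\in P$ this shape has tangent space $T_p$ and local feature size at least $cF(p)/k^2$.*
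3. *If the heights satisfy (3.1) with $\varepsilon\le c/k^2$, then $P$ is a $Ck^2\varepsilon$-sample of a closed shape of dimension $k(p)$ at each $p$.*

*Proof.* For part 1, take $F=f/3$ and the true tangent spaces, and apply Lemmas 3.1, 3.2 and 2.1. Part 2 is Lemma 5.3, whose proof occupies Section 5. Part 3 follows from part 2 and Lemma 3.3. ∎

## 4 Dimension detection and certification.

### 4.1 Sparse samples.

Inner heights can be estimated without a Voronoi diagram, by the semidefinite relaxation used for radii of point sets in [16]. Define $S_p^i$ by
$$(S_p^i)^{-2}=\min\Big\{\max_{y\in Y_p}y^{\mathsf T}Xy:\ 0\preceq X\preceq I,\ \operatorname{tr}X=d-i+1\Big\}.$$
Let $L_p^{i-1}$ be spanned by orthonormal eigenvectors for the $i-1$ smallest eigenvalues of an optimal $X$.

LEMMA 4.1. $\underline H_p^i\le S_p^i\le\sqrt i\;r_p\big((L_p^{i-1})^\perp\big)\le\sqrt i\;\underline H_p^i$.

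*Proof.* Projections of rank $d-i+1$ are feasible, which gives the first inequality. The $i$ smallest eigenvalues of $X$ add up to at least 1, so the $i$th is at least $1/i$. Hence $iX\succeq(L_p^{i-1})^\perp$, and (2.4) gives the second inequality. The third is Definition 2.2. ∎

THEOREM 4.1. *In the setting of Theorem 3.1, suppose that*
$$\delta>2\mu\tau=\frac{2\varepsilon^2}{(1-\varepsilon)\sqrt{1-2\varepsilon}} .$$
*Then $k$ is the largest $i$ with $\underline H_p^1/\underline H_p^i>\mu$. If $\delta>2\sqrt k\,\mu\tau$, then $k$ is also the largest $i$ with $\underline H_p^1/S_p^i>\mu$.*

*Proof.* For $i>k$ both ratios are at most $\mu$, by Lemma 3.2, Theorem 3.1 and Lemma 4.1. For $i=k$ they are at least $\delta/(2\tau)$ and $\delta/(2\sqrt k\,\tau)$ respectively. ∎

This is the ratio test of [6] applied to the new heights. Under the condition $\delta\ge\varepsilon/2$ of [6], the first test is correct for all $\varepsilon\le1/6$, whatever $k$ and $d$ are.

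### 4.2 Arbitrary point sets.

Without sparsity, one set may sample shapes of different dimensions, as [6] points out. We can still ask which dimensions are possible. The following algorithm tests a proposal $k(\cdot)$.

CERTIFY$(P,k(\cdot),\varepsilon)$

1. For each $p$, compute $L_p=L_p^{k(p)}$ and an orthonormal basis of it.
2. By linear programming, find the largest absolute value $m_p$ of a coordinate on $\{v\in L_p:\varphi_p(v)\le1\}$. Reject if it is infinite.
3. Put $F(p)=\max_{q\in P}\big(m_q/(12\varepsilon)-|p-q|\big)$.
4. Accept if there are symmetric matrices $A_p$ such that, for all $p,q\in P$ and $y\in Y_p$,
$$\|A_p-L_p^\perp\|\le\frac14,\qquad|A_py|\le\frac1{F(p)},\qquad\|A_p-A_q\|\le\frac{|p-q|}{F(p)}.$$
Otherwise reject.

For $n$ points, the algorithm solves $n+1$ semidefinite programs, $n$ eigenvalue problems and at most $2kn$ linear programs. All have size polynomial in $n$ and $d$. We treat their solutions as exact and do not analyze bit complexity.

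THEOREM 4.2. *Let $\varepsilon\le ck^{-5/2}$. If $P$ is an $\varepsilon$-sample of a closed shape with the proposed dimensions, then* CERTIFY *accepts. If it accepts, then $P$ is a $Ck^{5/2}\varepsilon$-sample of such a shape.*

*Proof.* We have $m_p\le R_p(L_p)\le\sqrt k\,m_p$, and $F$ is positive and 1-Lipschitz.

Suppose the shape exists. Then $R_p(T_p)\le2\varepsilon f(p)$, and Lemma 4.1 gives $r_p(L_p^\perp)\ge f(p)/\sqrt{k+1}$. By Lemma 2.2,
$$m_p\le4\varepsilon f(p),\qquad \|T_p-L_p\|\le4\varepsilon\sqrt{k+1}\le1/4.$$
Since $f$ is 1-Lipschitz, the first bound gives $F\le f/3$. By Lemmas 3.1 and 2.1, the matrices $A_p=N_p$ pass step 4.

Suppose the algorithm accepts, and put $N_p=[A_p]$. By (2.3),
$$r_p(N_p)\ge3F(p)/4,\qquad \|N_p-N_q\|\le8|p-q|/F(p).$$
Step 3 gives $R_p(L_p)\le12\sqrt k\,\varepsilon F(p)$, so $R_p(N_p^\perp)\le24\sqrt k\,\varepsilon F(p)$ by Lemma 2.2(c). Thus $F/8$ and the spaces $N_p^\perp$ form a $192\sqrt k\,\varepsilon$-frame. Apply Theorem 3.2. ∎

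## 5 Shape interpolation.

We now build a shape from a $\gamma$-frame. It is the zero set of an average of normal displacements, projected onto an average normal space. Formulas of this kind appear in Cheng and Chiu [3] and Fefferman et al. [9], where they approximate an existing manifold at a single scale. Our weights must interpolate and must work at all scales, as in Whitney's extension theorem; see Chang [2] for polynomial bounds in that theorem. We obtain them by combining Shepard's inverse distance weights [14] with the farthest point order of Gonzalez [11].

Extend $F$ to $\mathbb R^d$ by $F(x)=\min_p(F(p)+|x-p|)$. Put
$$s(x)=\operatorname{dist}(x,P),\qquad\Omega=\{x:s(x)<\eta F(x)\}.$$
Here $\eta\le1/2000$ is a small absolute constant. The constants in Lemmas 5.1 and 5.2 do not depend on it.

Order $P$ so that each point is farthest from the set of its predecessors. Let $\ell_q$ be the distance from $q$ to its predecessors, with $\ell_q=\infty$ for the first point. For every $t>0$, the set $\{q:\ell_q\ge t\}$ is $t$-separated, and all of $P$ lies within $t$ of it. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,4]$ and to 0 on $[9,\infty)$. With $a=5k$, define
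$$\sigma_q=\min\Big(\ell_q,\frac{F(q)}{1000}\Big),\qquad b_q(x)=\frac{\psi(|x-q|^2/\sigma_q^2)}{|x-q|^2},\qquad w_q=\frac{b_q^a}{\sum_{q'}b_{q'}^a}.$$

LEMMA 5.1. *The $w_q$ extend to a smooth partition of unity on $\Omega$, and $w_q(x)=O(|x-p|^2)$ near each sample point $p\ne q$. For $x\in\Omega\setminus P$ and $m=0,1,2$,*
$$\sum_q|x-q|^2\,\|d^mw_q(x)\|\le Ck^ms(x)^{2-m}.$$

*Proof.* Fix $x\in\Omega\setminus P$. Write $s=s(x)$, $t_q=|x-q|/s\ge1$ and $\beta_q=s^2b_q(x)\le t_q^{-2}$.

First we find one large term. Some $q$ has $\ell_q\ge s$ and $|x-q|\le2s$. It has $F(q)\ge F(x)-2s\ge1000s$, so $\sigma_q\ge s$ and $\beta_q\ge1/4$. Hence $W=\sum_q\beta_q^a\ge4^{-a}$.

Next we count the points with $\beta_q>0$ in a shell $t\le|x-q|<2t$. Each has $\sigma_q\ge t/3$, so they are $t/3$-separated. Fix one of them, $q_0$. Then $t\le3F(q_0)/1000$, and (F1) puts all of them within $8t^2/F(q_0)\le0.024\,t$ of the flat $q_0+T_{q_0}$. Their projections to this flat are $t/4$-separated and lie in a ball of radius $2t$. By volume, there are at most $17^k$ of them.

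If $\beta_q\ge1/8$, then $t_q^2\beta_q^{a-2}\le8^3\beta_q^a$. Otherwise $t_q^2\beta_q^{a-2}\le8^{4-a}t_q^{-2}$. Summing over dyadic shells and using $17^k\le2^a$, we get
$$\sum_qt_q^2\beta_q^{a-2}\le8^3W+C\,17^k8^{-a}\le CW .$$

For $m\le2$ we have $\|d^mb_q\|\le Cs^{-2-m}$, and so $\|d^m(b_q^a)\|\le C(k/s)^ms^{-2a}\beta_q^{a-2}$. With $U=\sum_qb_q^a$, it follows that
$$\|d^mU\|\le\sum_qt_q^2\|d^m(b_q^a)\|\le C(k/s)^mU$$
at $x$. The quotient rule gives the stated bound.

Finally, near $p\in P$, multiply the numerator and denominator of $w_q$ by $|x-p|^{2a}$. The term of $p$ becomes 1. The other terms are smooth and $O(|x-p|^{2a})$. ∎

On $\Omega$ define
$$D(x)=\sum_qw_q(x)N_q(x-q),\qquad A(x)=\sum_qw_q(x)N_q,\qquad\Pi=[A],\qquad G=\Pi D.$$

LEMMA 5.2. *For small $\eta$, the map $G$ is well defined and smooth. Let $p$ be a sample point nearest to $x\in\Omega$, and put $G_p(z)=N_p(z-p)$. Then $\|\Pi(x)-N_p\|\le1/2$ and*
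$$\|d^m(G-G_p)(x)\|\le Ck^m\frac{s(x)^{2-m}}{F(x)}\qquad(m=0,1,2).\tag{5.1}$$

*Proof.* First let $x\notin P$, and write $s=s(x)$ and $F=F(x)\le2F(p)$. Every $q$ has $|p-q|\le2|x-q|$. Consider the affine map
$$E_q(z)=N_q(z-q)-G_p(z)=(N_q-N_p)(z-q)-N_p(q-p).$$
By (F1) and (F3),
$$|E_q(x)|\le\frac{C|x-q|^2}F,\qquad\|dE_q\|=\|N_q-N_p\|\le\frac{C|x-q|^2}{sF}.$$
We have $D-G_p=\sum w_qE_q$ and $A-N_p=\sum w_q(N_q-N_p)$. So Lemma 5.1 gives, at $x$,
$$\|d^m(D-G_p)\|\le Ck^ms^{2-m}/F,\qquad\|d^m(A-N_p)\|\le Ck^ms^{1-m}/F .$$
In particular $\|A-N_p\|\le C\eta\le1/16$. Thus $\Pi$ is defined and smooth, and $\|\Pi-N_p\|\le1/2$.

The bounds on $A-N_p$ also hold for $\Pi-N_p$, by (2.3) and the chain rule. For $m=2$ this uses $\|dA\|^2\le Ck^2/F^2\le Ck^2/(sF)$. It follows that $\|d^m\Pi\|\le C(k/s)^m$. Now (5.1) is the product rule applied to
$$G-G_p=(\Pi-N_p)G_p+\Pi(D-G_p).$$

At $x=p$, Lemma 5.1 gives $A(p)=N_p$, $G(p)=0$ and $dG(p)=N_p$. The bound on $d^2G$ holds there by continuity. ∎

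LEMMA 5.3. *Let $\gamma\le c/k^2$. Then $M=\{x\in\Omega:G(x)=0\}$ is a closed shape containing $P$, with tangent space $T_p$ at each $p\in P$. Its local feature size is at least $cF/k^2$, and $P$ is a $Ck^2\gamma$-sample of it.*

*Proof.* We first show that $M$ stays away from the edge of $\Omega$. This is where the thinness of the Voronoi cells is used. Let $x\in M\cap V_p$, $v=x-p$ and $s=|v|$. By (5.1), $|N_pv|\le C\eta s\le s/4$. By (F1), (F2) and Lemma 2.2(a), $|T_pv|\le\gamma(F(p)+|N_pv|)$. Thus $s\le\gamma F(x)+\gamma s+(1+\gamma)s/4$, which gives
$$s(x)\le2\gamma F(x)\qquad(x\in M).\tag{5.2}$$
We may assume $\gamma\le\eta/8$. The set $\{s\le2\gamma F\}$ is closed and lies in $\Omega$. It is bounded because $F(x)\le s(x)+\max_PF$. Hence $M$ is compact.

Next we show that $M$ is a manifold. Near $x\in M\cap V_p$ we have $\|\Pi-N_p\|<1$, so $N_p$ is injective on the range of $\Pi$. There $M$ is the zero set of $N_pG$, viewed as a map into $N_p$. By (5.1) and (5.2),
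$$\|N_p\,dG(x)-N_p\|\le Ck\gamma\le1/2.$$
So this derivative is onto $N_p$, and its nonzero singular values are at least $1/2$. Thus $M$ is a smooth $k(p)$-manifold without boundary near $x$, and
$$\operatorname{dist}(v,T_xM)\le2|dG(x)v|\qquad\text{for all }v.$$
For $x=p$ the tangent space is $\ker N_p=T_p$.

It remains to bound the feature size. Let $x,x'\in M$ with $|x-x'|\le\eta F(x)/4$. By (5.2), the segment $xx'$ lies in $\Omega$, and $F\ge F(x)/2$ on it. Since $G$ vanishes at both ends, Taylor's formula and (5.1) give
$$\operatorname{dist}(x'-x,T_xM)\le Ck^2|x-x'|^2/F(x).\tag{5.3}$$
Let $x_0\in M$ and $\lambda=c/k^2$. Suppose a point $z$ with $|z-x_0|\le\lambda F(x_0)$ has two distinct nearest points $x,x'\in M$. Both lie within $\lambda F(x_0)$ of $z$, so $F(x)\ge F(x_0)/2$ and (5.3) applies. The vector $z-x$ is normal to $M$ at $x$. Therefore
$$|x-x'|^2=2(z-x)\cdot(x'-x)\le C\lambda k^2|x-x'|^2,$$
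which is impossible for small $c$. Hence $f(x_0)\ge cF(x_0)/k^2$. With (5.2), this gives $s(x_0)\le Ck^2\gamma f(x_0)$. ∎

## 6 Lower bounds.

Our first example shows that the definition of height had to change. The range $\varepsilon=O(1/\sqrt{d-k})$ in (1.1) has the right order for pole heights.

PROPOSITION 6.1. *Let $\varepsilon\le1/6$ and $d>1+4/\varepsilon^2$. Some $(\varepsilon,\varepsilon/2)$-sample of a closed shape in $\mathbb R^d$ has a point $p$ on a curve with $f(p)\le H_p^i\le\sqrt{1+\varepsilon^2}\,f(p)$ for all $i$.*

*Proof.* Fix a unit vector $e$, and write $v^\perp$ for the part of $v$ orthogonal to it. Let $\Gamma$ be a smooth closed curve that meets the ball $B(0,4)$ exactly in the segment $[-4,4]e$. Let $\Sigma=\{x\perp e:|x|=2\}$, $M=\Gamma\cup\Sigma$ and $p=0$. Points of norm less than 1 have a unique nearest point in $M$. For $x\in\Sigma$, the point $x/2$ has two. So $f(0)=1$, and $f\le1$ on $\Sigma$.

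Put $a=3\varepsilon/4$. Start with $P=\{0,\pm2ae\}$, and add points $x\in M$ with $\operatorname{dist}(x,P)>\varepsilon f(x)$ while any exist. The process ends by compactness. Since $f$ is 1-Lipschitz, the result is an $(\varepsilon,\varepsilon/2)$-sample. No point is added on $[-2a,2a]e$, where $f\ge3/4$.

The cell $V_0$ contains the cylinder $Z=\{|v\cdot e|\le a,\ |v^\perp|\le1\}$. Conversely, each $v\in V_0$ has $|v\cdot e|\le a$. Comparing $0$ with a sample point of $\Sigma$ within $\varepsilon$ of $2v^\perp/|v^\perp|$ gives $|v^\perp|\le(1-\varepsilon^2/8)^{-1}$. Hence $|v^\perp|^2\le1+0.26\varepsilon^2$ and $|v|^2\le1+\varepsilon^2$. This proves the upper bound.

Let $E_i$ be the span of the $i$-dimensional subpolytope. Suppose $E_i$ contains a nonzero vector with $|v\cdot e|=a|v^\perp|$. Then it meets $Z$ in a point of norm $\sqrt{1+a^2}$, so its pole $v$ satisfies
$$(v\cdot e)^2\ge a^2-0.26\varepsilon^2\ge\varepsilon^2|v|^2/4 .$$
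The poles are mutually orthogonal and $(d-1)\varepsilon^2/4>1$. By Bessel's inequality, some $E_i$ with $i\ge2$ contains no such vector. Its unit sphere is connected and meets $e^\perp$, so $|v\cdot e|<a|v^\perp|$ on all of that sphere. The unit ball of $E_i$ therefore lies in $Z$. Since $E_1\subset E_i$, we get $H_0^1\ge1$. ∎

The second example is a quantitative form of the ambiguous sample in [6]. It shows that no method can improve the leading term of the threshold in Theorem 4.1.

PROPOSITION 6.2. *For small $\varepsilon$ there is a set in $\mathbb R^4$ that is an $(\varepsilon,\delta)$-sample of both a closed surface and a closed 1-manifold, with $\delta=2\varepsilon^2(1-O(\varepsilon))$.*

*Proof.* Let $Q_j$ be the vertex set of a regular $j$-gon on the unit circle $S^1$. Put
$$m=\big\lceil\pi\sqrt{1+\varepsilon^2}/\varepsilon\big\rceil,\qquad n=\big\lceil\pi/(\varepsilon\sin(\pi/m))\big\rceil,\qquad P=Q_n\times Q_m .$$
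Nearest points on a product are found factor by factor. So $f=1$ on the torus $S^1\times S^1$, and $f=\sin(\pi/m)$ on the union of circles $S^1\times Q_m$. The circles lie within $\pi/n\le\varepsilon\sin(\pi/m)$ of $P$. The torus lies within $\sqrt{(\pi/n)^2+(\pi/m)^2}\le\varepsilon$ of $P$. In both cases $f\le1$, and distinct sample points are at least $2\sin(\pi/n)=2\varepsilon^2(1-O(\varepsilon))$ apart. ∎

The last example shows that the converse must lose a power of $k$. It rests on the difficulty of smoothing coordinatewise absolute values in high dimensions, an idea going back to Nemirovskii and Semenov [12].

PROPOSITION 6.3. *For each $k$ and all sufficiently small $\varepsilon$, there is a set $P\subset\mathbb R^{2k+1}$ that satisfies (3.1) with $k(p)=k$ and has the following property. If $P$ is a $K\varepsilon$-sample of a closed $k$-manifold with $K\ge1$, then $K\ge ck^{1/4}$.*

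*Proof.* Put $s=\varepsilon/4$. Let $Z$ be a maximal $s$-separated subset of the unit sphere $S^k$ that contains $e_{k+1}$. Define the 1-Lipschitz map $g(z)=(|z_1|,\dots,|z_k|)$ and the set $P=\{(z,sg(z)):z\in Z\}$.

For $p,q$ lying over $z,z'$, take $T_p=T_zS^k\times0$. Then
$$|N_p(q-p)|\le\tfrac12|z-z'|^2+s|z-z'|\le\tfrac32|p-q|^2.$$
Lemma 3.2 for the sphere gives $R_p(T_p)\le(1+s^2)s/\sqrt{1-2s}\le4s/3$. Also $\underline H_p^1\ge s/2$. So (3.1) holds with $F=1/3$.

Let $P$ be a $K\varepsilon$-sample of a closed $k$-manifold $M$. We may assume $K\le k$. At $p_0=(e_{k+1},0)$, Theorem 3.1 gives $f(p_0)\ge1/(16K)$. By Lemma 2.2(b), the tangent space of $M$ there is within $CKs$ of $\mathbb R^k\times0$. By Lemma 2.1 and (2.2), all tangents and chords of $M\cap B(p_0,c/K)$ make angles at most $1/10$ with $\mathbb R^k\times0$. This part of $M$ is thus a graph, whose domain contains the ball $B$ of radius $c/(2K)$ about $0$. The curvature bound shows that the graphing map has second derivative at most $CK$.

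Let $h$ consist of the last $k$ components of this map, divided by $s$. Then $\|d^2h\|\le\Lambda:=CK/s$. Every point of $B/2$ is within $s$ of a projected sample point at which $h=g$. For $x\in B/4$ and a unit vector $u$, choose such points near $x$ and near $x+4su$, and expand $h$ about $x$. This gives
$$4s|dh(x)u|\le2s\|dh(x)\|+6s+C\Lambda s^2 .$$
Hence $\|dh(x)\|\le CK$, and so $|h-g|\le CKs$ on $B/4$.

Put $t=1/\Lambda$. Let $\xi\in\mathbb R^k$ have independent coordinates equal to $-t,0,t$ with probabilities $\frac14,\frac12,\frac14$. For small $s$ it lies in $B/4$. Set $\chi_i=-1$ if $\xi_i=0$, and $\chi_i=1$ otherwise. Then $\mathbb E[\chi_ig_i(\xi)]=t/2$. On the other hand, $\mathbb E[\chi_ih_i(\xi)]$ is a quarter of an averaged second difference, so it is at most $\Lambda t^2/4=t/4$. Therefore
$$kt/4\le\mathbb E\big[\chi\cdot(g-h)(\xi)\big]\le C\sqrt k\,Ks .$$
Since $t=s/(CK)$, we conclude that $K^2\ge c\sqrt k$. ∎
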